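\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spann}{span}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hred}{\widetilde{H}}
\newcommand{\Ared}{\widetilde{A}}
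\newcommand{\Kred}{\widetilde{\mathcal{K}}}

\title{Rank, Singular Values, and Spurious Poles\\ of Data-driven Structured Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single-input/single-output realization of Schulze, Unger, Beattie, and Gugercin matches $Kn$ samples by a model $\widetilde C(\sum_{k=1}^K h_k(s)\Ared_k)^{-1}\widetilde B$ of order $n$. We study its behavior as exact data from one system accumulate, assuming that $K\ge3$ and that the system has no such realization of order one. For generic nodes, a system with the prescribed structure is recovered at some finite order if and only if the structure is polynomial up to a common factor and a change of variable. For transcendental structures, such as that of a state delay system, and frequency ranges on which the construction is well posed, the limiting singular values of the realization decay like $\exp(-\Theta(j^{1/q}))$. Here $q$ is the smaller of the numbers of left and right data sets. If moreover $q\ge2$ and the nodes are independent and uniform, then almost surely at least $(1-o(1))Kn$ poles of the model approach the sampled range.
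\end{abstract}

\noindent{\bf AMS(MOS) subject classification:} 93B15, 30E05, 47B06, 41A20

\section{Introduction}
Models of dynamical systems must often be built from samples of a frequency response. The \emph{Loewner framework} \cite{MayA07} does this by linear algebra, and it comes with a stopping rule. The rank of the Loewner matrix saturates at the degree of the sampled rational function \cite{AntA86}, after which a compression of the Loewner pencil returns that function.

Schulze, Unger, Beattie, and Gugercin \cite{SUBG} extended the framework to transfer functions
\begin{equation}\label{eq:structured}
H(s)=C\Bigl(\sum_{k=1}^K h_k(s)A_k\Bigr)^{-1}B
\end{equation}
with prescribed functions $h_k$. This covers second-order and delay systems. For $K\ge3$ they use $a$ left and $b$ right data sets of size $n$, where $a+b=K$, and obtain a model of order $n$ that matches all $Kn$ samples. They anticipate that the data eventually become redundant, give a truncation procedure under a rank condition, and verify this condition for a scalar delay equation. The same construction and truncation, with $a$ and $b$ as equal as possible, underlie the time-domain method of \cite{FosSU19}. Goyal, Peherstorfer, and Benner \cite{GoyPB23} observe that the resulting models can be larger than necessary and turn to rank minimization. We know of no analysis of the following question: \emph{what does the construction do when it is given more and more exact data from one system?}

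\begin{example}\label{ex:intro}
Two damped oscillators with delayed feedback, connected in parallel, have the transfer function
\[
H(s)=\frac1{s^2+3s+2+\mathrm e^{-s}}+\frac1{s^2+5s+6+\mathrm e^{-s}}.
\]
This stable system has order two in the structure $\{s^2,s,1,\mathrm e^{-s}\}$. Take $a=b=2$ and draw the $4n$ nodes independently and uniformly from $\imath[1,2]$. One might hope that the rank of the realization settles at two. We will see that, almost surely, the realization has full rank and differs from $H$ for every $n$. It also has at least $(1-o(1))4n$ poles within distance $n^{-1/2}\log^3n$ of the sampled segment.
\end{example}

We treat the single-input/single-output (SISO) realization with additional interpolation points from \cite[Section~3.4.1]{SUBG}. Let $K\ge3$, put $q=\min\{a,b\}$, and suppose that $H$ has no structured realization of order one. With the terminology of Section~\ref{sec:setting}, our results are as follows.
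\begin{enumerate}
\item For almost all nodes, a system \eqref{eq:structured} is recovered at some order if and only if the structure is polynomial. In either case, the rank condition of \cite{SUBG} never permits a truncation (Theorem~\ref{thm:poly} and Corollary~\ref{cor:never}).
\item For a transcendental structure and an admissible frequency range, the numerical rank at tolerance $\epsilon$, in the limit of many data, has exact order $\log^q(1/\epsilon)$ (Theorem~\ref{thm:sv}). The exponent is set by the partition of the data and does not depend on the system.
\item If in addition $q\ge2$ and the nodes are independent and uniform, then almost surely the error at a fixed point is eventually at least $\exp(-Cn^{1/q}\log^2n)$. Asymptotically, there are at least as many poles next to the frequency range as there are nodes (Theorem~\ref{thm:random}).
\item For every structure, when the nodes of a nonsingular realization coalesce generically, at least $(K-2)(n-1)$ characteristic roots follow them. This count is sharp (Theorem~\ref{thm:narrow}).
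\end{enumerate}

The second and third results rest on a lower bound for the singular values of a meromorphic kernel in terms of the curvature of its polar set (Theorem~\ref{thm:kernel}). Upper bounds for analytic kernels and for Loewner matrices are well developed \cite{LitR84,BecT17,Web25}, and in one variable there are sharp asymptotics for Hankel operators, see \cite{BarSY24}. Here we need lower bounds in several variables, for kernels with no positivity or displacement structure at hand. Spurious poles near the nodes are familiar from rational interpolation of noisy data, see for instance \cite{DerM26}. The poles found here occur with exact data in exact arithmetic.

Section~\ref{sec:setting} recalls the construction, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:examples} gives examples.

\section{Problem Setting}\label{sec:setting}
Throughout, $K\ge3$, the entries of $h=(h_1,\dots,h_K)^T$ are linearly independent meromorphic functions on $\CC$, and $\cV=\spann\{h_1,\dots,h_K\}$. The scalar function $H\not\equiv0$ is meromorphic on $\CC$, and we assume
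\begin{equation}\label{eq:standing}
g:=1/H\notin\cV.
\end{equation}
This excludes exactly the systems of order one. Unless we say so, $H$ need not have the form \eqref{eq:structured}. Multiplying $h$ and $g$ by a common meromorphic factor does not change the matrices $\Ared_k$ below. We therefore take the $h_k$ to be entire and without a common zero.

For $x\in\CC^K$, let $\Delta(x)=\det[h(x_1),\dots,h(x_K)]$ be the \emph{Haar determinant}, and let $\alpha(x)\in\CC^K$ solve
\begin{equation}\label{eq:haar}
h(x_i)^T\alpha(x)=g(x_i),\qquad i=1,\dots,K.
\end{equation}
The function $\alpha$ is symmetric and meromorphic on $\CC^K$. Fix $a,b\ge1$ with $a+b=K$; these are $Q_{\mathcal F}$ and $Q_{\mathcal G}$ in \cite{SUBG}. Arrange the $Kn$ nodes in \emph{left groups} $\mu_1,\dots,\mu_n\in\CC^a$ and \emph{right groups} $\sigma_1,\dots,\sigma_n\in\CC^b$. The realization of \cite{SUBG} is
\begin{equation}\label{eq:realization}
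[\Ared_k]_{i,j}=\alpha_k(\mu_i,\sigma_j),\qquad
\Kred_n(s)=\sum_{k=1}^Kh_k(s)\Ared_k,\qquad
\Hred_n(s)=\one^T\Kred_n(s)^{-1}\one,
\end{equation}
where $\one$ is the vector of ones. At a node $s$, one row or column of $\Kred_n(s)$ has all entries equal to $g(s)$. Hence $\Hred_n(s)=H(s)$ if $\Kred_n(s)$ is nonsingular. With $E_n=\Kred_n-g\one\one^T$, the determinant formula for rank-one updates gives the relative error
\begin{equation}\label{eq:error}
\rho_n:=\frac{H-\Hred_n}{H}=1-g\,\one^T\Kred_n^{-1}\one=\frac{\det E_n}{\det\Kred_n}=\frac1{1+g\,\one^TE_n^{-1}\one},
\end{equation}
where the last expression requires $E_n$ to be nonsingular.

We call the structure \emph{polynomial} if $\cV=w\cdot\spann\{1,\phi,\dots,\phi^{K-1}\}$ for meromorphic $w$ and $\phi$. We call it \emph{transcendental} if two of the ratios $h_k/h_1$ are algebraically independent over $\CC$. Table~\ref{tab:structures} lists some cases.

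\begin{table}[ht]
\centering
\caption{Types of structures}\label{tab:structures}
\begin{tabular}{lll}
&\textbf{functions}&\textbf{type}\\\toprule
second-order&$s^2,\ s,\ 1$&polynomial\\
state delay&$s,\ 1,\ \mathrm e^{-\tau s}$&transcendental\\
neutral delay&$s,\ 1,\ s\mathrm e^{-\tau s}$&transcendental\\
second-order with delay&$s^2,\ s,\ 1,\ \mathrm e^{-\tau s}$&transcendental\\
commensurate pure delays&$1,\ \mathrm e^{-\tau s},\ \mathrm e^{-3\tau s}$&neither\\\bottomrule
\end{tabular}
\end{table}

A \emph{box} is a product of nondegenerate compact line segments in $\CC$, equipped with its uniform probability measure. A box $\cQ=J_1\times\dots\times J_K$ is \emph{admissible} if $H$ has no zero or pole on $J=\bigcup_kJ_k$ and the entire function $\Delta(x)/\prod_{i<j}(x_j-x_i)$ has no zero on $\cQ$. The segments may coincide. Admissibility is the Haar condition on the sampled range, with repeated nodes allowed. By Cramer's rule it makes $\alpha$ holomorphic near $\cQ$. Small boxes around generic points are admissible.

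The \emph{rank} of a kernel $k(\mu,\sigma)$ is the least number of terms in a representation $\sum_lu_l(\mu)v_l(\sigma)$. If a meromorphic kernel has rank at least $n$, then $\det[k(\mu_i,\sigma_j)]_{i,j=1}^n$ is not identically zero. It is then nonzero for almost all nodes, whether these range over $\CC$ or over a box. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the structure, on $H$, and on the box, but not on $n$.

\section{Structured Realizations with Growing Data}\label{sec:main}

\subsection{Polynomial Structures}
If the structure is polynomial and $H$ has the form \eqref{eq:structured}, then $g=w\,Q(\phi)/P(\phi)$ with coprime polynomials $P$ and $Q$. Put
\[
\delta=\max\{\deg P,\ \deg Q-K+1\}.
\]
By \eqref{eq:standing}, $\delta\ge1$.

\begin{theorem}\label{thm:poly}
Let the structure be polynomial and let $H$ have the form \eqref{eq:structured}. For almost all nodes and almost all $s$,
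\begin{gather*}
\rank\Kred_n(s)=\min\{n,\delta+1\},\\
\rank[\Ared_1\ \cdots\ \Ared_K]=\min\{n,a\delta+1\},\qquad
\rank[\Ared_1^T\ \cdots\ \Ared_K^T]=\min\{n,b\delta+1\}.
\end{gather*}
Moreover, $\Hred_{\delta+1}=H$.
\end{theorem}

\begin{proof}
Replacing $\phi$ by $1/(\phi-z_0)$ and $w$ by $w(\phi-z_0)^{K-1}$, where $P(z_0)\neq0$, preserves $\delta$ and achieves $\deg P=\delta$. We divide by $w$ and use $\phi$ as the variable. Then $\cV$ consists of the polynomials of degree less than $K$, and $g\in\cV+R/P$ with $\deg R<\delta$ and $R$ coprime to $P$.

Let $\cA=\CC[t]/(P)$, let $\omega_\mu$ be the monic polynomial whose roots are the entries of $\mu$, and set $u_\mu(s)=\omega_\mu(s)/\omega_\mu(t)\in\cA[s]$. The error formula for polynomial interpolation and the residue theorem give
\begin{equation}\label{eq:factor}
h(s)^T\alpha(\mu,\sigma)=g(s)+\beta_s\bigl(u_\mu(s),u_\sigma(s)\bigr),\qquad
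\beta_s(u,v)=\sum_{P(t)=0}\operatorname{Res}\frac{R(t)u(t)v(t)}{P(t)(t-s)}.
\end{equation}
For $P(s)\ne0$, the bilinear form $\beta_s$ on $\cA$ is nondegenerate.

Now $u_\mu(s)=\prod_{l=1}^a(1+(s-t)v_l)$, where $v_l=1/(t-x_l)$ and $\mu=(x_1,\dots,x_a)$. The elements $1/(t-x)$ span $\cA$ affinely, because $1$ and the partial fractions with poles at the roots of $P$ are linearly independent functions of $x$. The product is affine in each $v_l$. So the affine span of the $u_\mu$ contains the products with arbitrary $v_l\in\cA$, and it equals $1+\bigoplus_{l=1}^a(s-t)^l\cA$. Consequently the vectors $(1,u_\mu)$ span a space of dimension $a\delta+1$, while their values at a fixed $s$ with $P(s)\ne0$ span $\CC\oplus\cA$. The same holds on the right with $b$ in place of $a$.

By \eqref{eq:factor}, $\Kred_n(s)=U(s)\diag(g(s),\beta_s)V(s)^T$, where $U$ and $V$ have rows $(1,u_{\mu_i})$ and $(1,u_{\sigma_j})$. For generic $s$ the kernel \eqref{eq:factor} has rank $\delta+1$. This proves the first formula, and all three if $n\le\delta+1$. If $n\ge\delta+1$, then $V(s)$ generically has full column rank. A constant vector $z$ therefore satisfies $z^T\Ared_k=0$ for all $k$ exactly when $\sum_iz_i(1,u_{\mu_i})=0$. This gives the second formula, and the third is symmetric to it. Finally, $\rank E_n(s)\le\delta$, so $\rho_{\delta+1}=0$ by \eqref{eq:error}.
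\end{proof}

\subsection{Zeros of the Haar Determinant}
For the monomials, $\Delta$ vanishes only when two nodes coincide, and these singularities of $\alpha$ are removable. We now show that for every structure that is not polynomial, $\Delta$ has further zeros and these are poles of $\alpha$. They may lie far from the sampled range. The first two lemmas adapt the general position theorem for algebraic curves \cite[Chapter~III]{ACGH}.

\begin{lemma}\label{lem:secant}
Let $\gamma$ be a vector of $r$ linearly independent meromorphic functions.
\begin{enumerate}
\item[(i)] If $l'\le l$ and $l+l'\le r$, then $\gamma(x_1),\dots,\gamma(x_l),\gamma'(x_1),\dots,\gamma'(x_{l'})$ are linearly independent for almost all $x$.
\item[(ii)] If $3\le m\le r-1$, there is no identity $\sum_{i=1}^mc_i\gamma(x_i)=0$ on an open set of $(x_1,\dots,x_{m-1})$ with holomorphic $x_m$ and holomorphic, nonvanishing $c_i$.
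\end{enumerate}
\end{lemma}

\begin{proof}
For (i), impose the corresponding vanishing conditions on the span of the entries of $\gamma$, one point at a time. At a generic point a nonzero function does not vanish, and two independent functions have a nonzero Wronskian. So each condition lowers the dimension by one.

For (ii), differentiate the identity with respect to $x_1$ and $x_2$. This shows that $\gamma'(x_1)$ and $\gamma'(x_2)$ lie in the span of the $m$ vectors $\gamma(x_1),\dots,\gamma(x_{m-1}),\gamma'(x_m)$. That contradicts (i) with $l=m-1$ and $l'=2$.
\end{proof}

\begin{lemma}\label{lem:zeros}
For almost every $t\in\CC^K$, the zeros of $f_t=t^Th$ are simple, none is a zero of $h_1$, and any $K-1$ distinct points of
\[
\Gamma_t=\{[h(x)]:f_t(x)=0\}\subset\mathbb P^{K-1}
\]
are linearly independent. The set $\Gamma_t$ has at least $K$ points if the structure is not polynomial, and infinitely many if it is transcendental.
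\end{lemma}

\begin{proof}
The first two claims hold because $h_1$ has countably many zeros, $h$ has none, and $f_t/h_1-t_1$ has countably many critical values. Simple zeros depend holomorphically on $t$, with
\begin{equation}\label{eq:motion}
\partial x/\partial t_k=-h_k(x)/f_t'(x).
\end{equation}
Countably many local branches cover all finite tuples of simple zeros. On each branch, a minor of $[h(x_i)]_i$ vanishes either identically or on a null set. Hence, for almost every $t$, the rank of each such tuple is locally constant. Suppose that distinct points $[h(x_1)],\dots,[h(x_m)]$ of $\Gamma_t$ form a minimal dependent set with $m\le K-1$. Then $m\ge3$, and $t\mapsto(x_1,\dots,x_{m-1})$ is a submersion by \eqref{eq:motion}. Composing with a local section contradicts Lemma~\ref{lem:secant}(ii).

To count the points, let $S$ be the Riemann surface whose points are the irreducible curve germs traced by $[h]$, with their normalizations as charts. Then $[h]=\psi\circ\pi$, where $\pi:\CC\to S$ is holomorphic and onto. The map $\psi$ is injective outside a countable set, since distinct germs meet in isolated points. By uniformization and Liouville's theorem, $S$ is the sphere, a torus, $\CC$, or $\CC\setminus\{0\}$.

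The ratios $h_k/h_1$ are meromorphic on $S$. If one of them does not extend meromorphically to a puncture of $S$, then neither does $f_t/h_1$ for almost every $t$. The great Picard theorem, applied with $t_1$ varying, then shows that $\Gamma_t$ is infinite for almost every $t$. Otherwise $\psi(S)$ is a nondegenerate algebraic curve with finitely many points removed, and the structure is not transcendental. Such a curve has degree at least $K$ unless it is a rational normal curve, and in that case the structure is polynomial.
\end{proof}

We call $x\in\CC^K$ a \emph{regular zero} of $\Delta$ if its entries are simple zeros of some $f_t$ and any $K-1$ of the vectors $h(x_i)$ are independent. By Lemma~\ref{lem:zeros}, regular zeros exist whenever the structure is not polynomial.

\begin{lemma}\label{lem:pole}
At a regular zero, all first partial derivatives of $\Delta$ are nonzero. For each $\ell\in\CC^K\setminus\{0\}$, every regular zero is a limit of regular zeros at which $\Delta\cdot\ell^T\alpha$ is holomorphic and nonzero.
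\end{lemma}

\begin{proof}
At a regular zero, the adjugate of the matrix in \eqref{eq:haar} is $t\,(c_1,\dots,c_K)$, where $\sum_ic_ih(x_i)=0$ and all $c_i\ne0$. Thus $\partial_i\Delta=c_if_t'(x_i)\neq0$. Nearby, $\{\Delta=0\}$ is a connected graph over $(x_1,\dots,x_{K-1})$ that consists of regular zeros. On it, away from the poles of the $g(x_i)$,
\[
\Delta\cdot\ell^T\alpha=(\ell^Tt)\sum_ic_ig(x_i).
\]
The first factor is not identically zero, because every nearby $t$ gives a nearby regular zero. The second is not identically zero by Lemma~\ref{lem:secant}(ii) with $\gamma=(h,g)$, $r=K+1$, and $m=K$. Here we use \eqref{eq:standing} and $K\ge3$.
\end{proof}

The way in which the polar set couples left and right nodes is measured by the bordered matrix
\begin{equation}\label{eq:bordered}
\cB[\Delta]=\begin{bmatrix}\Delta&(\nabla_\sigma\Delta)^T\\ \nabla_\mu\Delta&\nabla_\mu\nabla_\sigma^T\Delta\end{bmatrix}\in\CC^{(a+1)\times(b+1)}.
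\end{equation}
For $a=b$, its determinant is the \emph{rotational curvature} of Phong and Stein \cite{PhoS86}. On $\{\Delta=0\}$, its rank is unchanged by separate coordinate changes in $\mu$ and $\sigma$ and by multiplication of $\Delta$ with a nonvanishing function. At a regular zero the rank is at least two.

\begin{prop}\label{prop:curvature}
If the structure is transcendental, then $\rank\cB[\Delta]=q+1$ at some regular zero.
\end{prop}

The proof uses the infinitely many zeros of $f_t$ to produce a second direction in which the points $h(x_i)$ can be moved. This step is modeled on lifting arguments for hyperplane sections of algebraic varieties, cf.~\cite{ChiC93}.

\begin{proof}
We may assume $2\le q=a\le b$. We divide $h$ by $h_1$ and stay away from the zeros of $h_1$, so that now $h_1=1$. Put $y(x)=(h(x),h'(x))$. This point lies in the affine space of pairs $y=(p,r)\in\CC^K\times\CC^K$ whose first components are $p^{(1)}=1$ and $r^{(1)}=0$. For $K$ such pairs, let $\Theta(y_1,\dots,y_K)$ be the leading minor of order $q+1$, at $\epsilon=0$, of the bordered matrix of the function
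\begin{equation}\label{eq:multiaffine}
\epsilon\mapsto\det[p_1+\epsilon_1r_1,\dots,p_K+\epsilon_Kr_K].
\end{equation}
Then $\Theta$ is a polynomial, and $\Theta(y(x_1),\dots,y(x_K))$ is the corresponding minor of $\cB[\Delta](x)$. Suppose that this minor vanishes at all regular zeros.

\emph{Step 1: enlarging the set on which $\Theta$ vanishes.}
Fix $t^0$ as in Lemma~\ref{lem:zeros}, and choose infinitely many germs $x_\nu(t)$ of zeros of $f_t$ with distinct $h(x_\nu(t^0))$. Each $y(x_\nu(\cdot))$ is a point over the field $\FF$ of meromorphic germs at $t^0$. Among the vanishing ideals in $\FF[y]$ of infinite sets of these points, choose a maximal one $\mathfrak p$, belonging to a set $\mathcal I$. Every infinite subset of $\mathcal I$ has the same ideal, and therefore $\mathfrak p$ is prime. It contains $t^Tp$.

The polynomial $\Theta$ vanishes on the product of any $K$ disjoint infinite subsets of $\mathcal I$. Hence it lies in the ideal generated by the $K$ copies of $\mathfrak p$. Moreover, differentiating $P(y(x_\nu(t)),t)=0$ for $P\in\mathfrak p$ and using \eqref{eq:motion} shows that $\mathfrak p$ is invariant under the derivations
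\[
\mathcal D_k=\partial_{t_k}-p^{(k)}\partial_{t_1},\qquad k=2,\dots,K.
\]
Since $p$ takes infinitely many values on $\mathcal I$, it is nonconstant on the variety of $\mathfrak p$. A proper subvariety contains only finitely many points of $\mathcal I$. So all but finitely many are smooth points at which some tangent vector has a nonzero $p$-component. Choose $b$ of these and denote the corresponding zeros by $x_1(t),\dots,x_b(t)$.

Fix generators of $\mathfrak p$. The facts just stated about $\Theta$, the $\mathcal D_k$, and the $b$ chosen points are expressed by finitely many identities and nonvanishing conditions over $\FF$. After moving $t^0$ slightly, we may assume that all germs involved are holomorphic at $t^0$ and that the nonvanishing conditions hold there. Let $Z$ be the zero set of the generators in $(y,t)$-space, with fibers $Z_t$. Then
\begin{equation}\label{eq:theta}
\Theta=0\quad\text{on }Z_t^K\quad\text{for $t$ near }t^0.
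\end{equation}
Near $(y(x_j),t^0)$, the set $Z$ is a submanifold of $\{t^Tp=0\}$ that is invariant under the flows of the $\mathcal D_k$. On $\{t^Tp=0\}$ we can use $(y,t_2,\dots,t_K)$ as coordinates, and then $\mathcal D_k=\partial_{t_k}$. Thus, locally,
\[
Z_t=S_j\cap\{t^Tp=0\}
\]
for a manifold $S_j$ that does not depend on $t$ and contains the curve $y(x)$ near $x_j$.

Take a tangent vector of $Z_{t^0}$ at $y(x_j)$ with nonzero $p$-component, and extend it to a holomorphic field tangent to $S_j$ along this curve. Let $n_j=n_j(x_j)$ be the $p$-component of the field, and write $p_j=h(x_j)$ and $r_j=h'(x_j)$. The vectors $p_j,r_j,n_j$ are independent. Indeed, only $p_j$ has a nonzero first component, and at $t=t^0$ we have $t^Tn_j=0\ne t^Tr_j$.

\emph{Step 2: merging left and right points.}
By \eqref{eq:motion}, the $x_1,\dots,x_b$ vary independently with $t$. We choose them generically. By Lemma~\ref{lem:secant}(i), the vectors $p_1,\dots,p_b,r_1,\dots,r_q$ form a basis of $\CC^K$. For $i,j\le q$, let $N_{ij}$ be the coefficient of $r_i$ in $n_j$. If $i\ne j$, then replacing $r_i$ by $n_j$ again gives a basis. This follows from Lemma~\ref{lem:secant}(i), applied for fixed $x_j$ to the functions $f_t$ with $t$ annihilating $p_j,r_j,n_j$. Hence
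\begin{equation}\label{eq:offdiag}
N_{ij}\ne0\qquad\text{for }i\ne j.
\end{equation}

Now keep $x_1,\dots,x_b$ fixed, and vary $t$ subject to $t^Tp_j=0$ for $j\le b$. The nonzero numbers $\theta_i=t^Tr_i$, $i\le q$, fill an open subset of $\CC^q$. Define
\[
\tau_j=-\theta_j^{-1}\sum_{i=1}^q\theta_iN_{ij},\qquad F(\tau)=\det(N+\diag\tau).
\]
Then $t^T(n_j+\tau_jr_j)=0$ and $F(\tau)=0$. Since $S_j$ meets $\{t^Tp=0\}$ transversally, $Z_t$ contains arcs
\[
\zeta\mapsto\bigl(p_j+\zeta(n_j+\tau_jr_j)+O(\zeta^2),\ r_j+O(\zeta)\bigr),\qquad j\le q.
\]
In \eqref{eq:multiaffine}, take $y(x_1),\dots,y(x_q)$ as the left points. As the right points take these $q$ arcs, followed by $y(x_{q+1}),\dots,y(x_b)$. Substitute $\epsilon=(\zeta\xi,\zeta\eta,0)$ with $\xi,\eta\in\CC^q$. Subtracting each left column from the corresponding right column shows that the determinant is a nonzero constant times
\[
\zeta^q\bigl(F(\tau+\eta-\xi)+O(\zeta)\bigr).
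\]
Letting $\zeta\to0$ in \eqref{eq:theta}, we find that the bordered Hessian of $F$ is singular at $\tau$. This is a rational identity in $\theta$, so it holds for all $\theta$ with nonzero entries.

\emph{Step 3: the contradiction.}
Take $\theta=(1,\lambda,\dots,\lambda)$ with small $\lambda\ne0$. Then $\tau_j=-N_{1j}/\lambda+O(1)$ for $j\ge2$. Taking a Schur complement, we see that near this point $F$ is a nonvanishing multiple of $\tau_1-\Psi(\tau_2,\dots,\tau_q)$, where
\[
\Psi=-N_{11}+\sum_{j\ge2}\frac{N_{1j}N_{j1}}{\tau_j}+\cdots
\]
is a convergent power series in the $1/\tau_j$. The Hessian of $\Psi$ is $\diag(2N_{1j}N_{j1}\tau_j^{-3})+O(\lambda^4)$, which is nonsingular by \eqref{eq:offdiag}. Therefore the bordered Hessian of $F$ is nonsingular, contrary to Step~2.
\end{proof}

\subsection{Singular Values}
For a continuous kernel $k$ on a box $X\times Y\subset\CC^a\times\CC^b$, let $\varsigma_1(k)\ge\varsigma_2(k)\ge\cdots$ be the singular values of its integral operator $L^2(Y)\to L^2(X)$. Let $\varepsilon_n(k)$ be its uniform distance from the kernels of rank at most $n$. The next result shows that one curved piece of the polar set, however distant, bounds both quantities from below.

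\begin{theorem}\label{thm:kernel}
Let $k$ be meromorphic on $\CC^a\times\CC^b$ and holomorphic near a box $X\times Y$. Suppose that $k=u/\Delta$ near some point, for arbitrary holomorphic functions $u$ and $\Delta$ that satisfy at this point
\[
u\ne0,\qquad\Delta=0,\qquad\nabla_\mu\Delta\ne0,\qquad\nabla_\sigma\Delta\ne0,\qquad\rank\cB[\Delta]\ge d+1\ge2.
\]
Then $\varepsilon_n(k)$ and $\varsigma_n(k)$ are at least $\exp(-Cn^{1/d})$ for all $n\ge1$.
\end{theorem}

\begin{proof}
For a product set $U\subset\CC^a\times\CC^b$, let $D_n(U)$ be the supremum of $|\det[k(\mu_i,\sigma_j)]_{i,j=1}^n|$ over $(\mu_i,\sigma_i)\in U$. We establish
\begin{equation}\label{eq:large}
D_n(U)\ge\exp(-Cn^{1+1/d})
\end{equation}
near the pole and then transport this bound to the box.

\emph{Step 1: rescaling at the pole.}
Choose separate local coordinates $x$ and $y$, centered at the given point, with $\Delta(x,0)=x_1$ and $\Delta(0,y)=y_1$. Then
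\[
\Delta=x_1+y_1+\sum_{i,j}c_{ij}(x,y)x_iy_j,
\]
and $[c_{ij}(0)]_{i,j\ge2}$ has rank at least $d-1$. After linear changes of the remaining coordinates, its leading block of order $d-1$ is the identity. For small $z\in\CC^d$, combine the Cayley transform with a parabolic dilation by setting
\[
\Phi_t(z)=\frac1{1-z_1}\Bigl(\tfrac12t^2(1+z_1),\ \imath tz_2,\dots,\imath tz_d,\ 0,\dots,0\Bigr).
\]
A direct calculation gives $(1-z_1)(1-w_1)\Delta(\Phi_t(z),\Phi_t(w))=t^2(1-z^Tw+O(t))$. Hence
\[
k_t(z,w)=\frac{t^2\,k(\Phi_t(z),\Phi_t(w))}{u(0)(1-z_1)(1-w_1)}
\]
is holomorphic for $|t|\le t_0$ and $\|z\|_\infty,\|w\|_\infty\le\varrho$, if $t_0$ and $\varrho$ are small, and $k_0(z,w)=1/(1-z^Tw)$.

Choose $n$ distinct multi-indices $\beta_i\in\mathbb N_0^d$ with $|\beta_i|\le dn^{1/d}$. The coefficient of $\prod_iz_i^{\beta_i}w_i^{\beta_i}$ in $\det[k_0(z_i,w_j)]$, where now $z_i,w_j\in\CC^d$, is a product of multinomial coefficients. So it is at least one. By Cauchy's estimate, the determinant has modulus at least $\varrho^{2dn^{1+1/d}}$ at some point of the polydisc. By the maximum principle in $t$, the same holds with $k_t$ in place of $k_0$ for some $|t|=t_0$, which may depend on $n$.

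Let $\Omega$ be the complement of the polar set of $k$; it is connected. The points $(\Phi_t(0),\Phi_t(0))$ with $|t|=t_0$ form a compact subset of $\Omega$. If $\varrho$ was chosen small enough, we therefore obtain finitely many polydiscs $U(v,R)$ in the original coordinates, with $\overline{U(v,4R)}\subset\Omega$, such that for each $n$ one of them satisfies \eqref{eq:large}.

\emph{Step 2: analytic continuation.}
On a fixed polydisc with closure in $\Omega$, Hadamard's inequality gives $D_n\le(C\sqrt n)^n\le\exp(Cn^{1+1/d})$. Regard the determinant as a function on $U(v,4R)^n$, and apply the three circles theorem on each complex line through the center. This yields
\[
D_n(U(v,2R))^2\le D_n(U(v,R))\,D_n(U(v,4R)).
\]
The exponents do not depend on the number of variables. So \eqref{eq:large} passes to every smaller concentric polydisc, with a larger constant. It also passes to neighboring centers, because $U(v,R)\subset U(v',2R)$ for $\|v-v'\|_\infty\le R$. Following fixed paths in $\Omega$, we obtain \eqref{eq:large} for all $n$ on a small polydisc about the center of the box.

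Rotate and translate the coordinates so that the box is real and centered at zero. Given $n$ points of the small polydisc, collected in a vector $v'+\imath v''$ with real $v',v''$, consider the determinant along $\lambda\mapsto v'+\lambda v''$. It is bounded by $(C\sqrt n)^n$ for $|\lambda|\le2$ and by $D_n(X\times Y)$ for $\lambda\in[-1,1]$. The two-constants theorem at $\lambda=\imath$ now gives \eqref{eq:large} for $U=X\times Y$.

\emph{Step 3: approximation numbers.}
If $k$ is uniformly within $\epsilon$ of a kernel of rank at most $n$, then every $2n\times2n$ sample of $k$ has $n$ singular values that are at most $2n\epsilon$. The others are at most $Cn$. Thus $D_{2n}(X\times Y)\le(Cn^2\epsilon)^n$, which proves the bound for $\varepsilon_n(k)$.

Let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $m$ in each variable. It does not increase rank, and $\|k-\Pi_mk\|_\infty\le C\mathrm e^{-cm}$ by analyticity. Point evaluation on univariate polynomials of degree at most $m$ has $L^2$ norm at most $m+1$. Applying $\Pi_m$ to the truncated singular value expansion of $k$, we get
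\[
\varepsilon_n(k)\le C\mathrm e^{-cm}+(m+1)^{a+b}\,\varsigma_{n+1}(k).
\]
It remains to take for $m$ a sufficiently large multiple of $\lceil n^{1/d}\rceil$.
\end{proof}

We apply this to the kernels $\ell^T\alpha$. Their samples are the matrices $\sum_k\ell_k\Ared_k$, which include each $\Ared_k$ and each $\Kred_n(s)$.

\begin{theorem}\label{thm:sv}
Let the box $\cQ$ be admissible and let the structure not be polynomial. Put $d=q$ if the structure is transcendental, and $d=1$ otherwise. Then, uniformly for unit vectors $\ell\in\CC^K$ and $j\ge1$,
\[
\exp(-Cj^{1/d})\le\varsigma_j(\ell^T\alpha)\le C\exp(-cj^{1/q}),
\]
and the same bounds hold for $\varepsilon_j(\ell^T\alpha)$. If the structure is transcendental or $q=1$, the number of singular values above $\epsilon$ therefore has exact order $\log^q(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Approximation by polynomials of degree $m$ in each of the $q$ variables of the smaller group has rank at most $(m+1)^q$ and error at most $C\mathrm e^{-cm}$. This gives the upper bounds.

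By Lemma~\ref{lem:zeros} and Proposition~\ref{prop:curvature}, there is a regular zero with $\rank\cB[\Delta]\ge d+1$. This inequality persists nearby, so Lemma~\ref{lem:pole} supplies a point to which Theorem~\ref{thm:kernel} applies. In its proof we may take for $\Omega$ the set where all $\alpha_k$ are holomorphic. The same point, polydiscs, and constants then serve for all $\ell$ near a given one. Compactness of the unit sphere gives uniformity.
\end{proof}

\begin{remark}
For independent uniform nodes and fixed $j$, the $j$th singular value of $n^{-1}\sum_k\ell_k\Ared_k$ tends almost surely to $\varsigma_j(\ell^T\alpha)$. For a polynomial kernel this is the law of large numbers for two Gram matrices, and the general case follows by uniform approximation.

For comparison, the singular values of the standard Loewner kernel $(H(\mu)-H(\sigma))/(\mu-\sigma)$ on the same segments decay faster than every geometric sequence. Indeed, subtracting the principal parts of $H$ in an arbitrarily large disc changes that kernel by finite rank.
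\end{remark}

The truncation in \cite{SUBG} requires that, at all nodes $s$,
\begin{equation}\label{eq:rankcondition}
\rank\Kred_n(s)=\rank[\Ared_1\ \cdots\ \Ared_K]=\rank[\Ared_1^T\ \cdots\ \Ared_K^T]=:r.
\end{equation}
It then reduces the order from $n$ to $r$.

\begin{corollary}\label{cor:never}
The following statements hold for every $n$ and almost all nodes.
\begin{enumerate}
\item[(i)] If the structure is not polynomial, then $\Kred_n$ is nonsingular at all nodes, so that $\Hred_n$ matches all $Kn$ samples, but $\Hred_n\ne H$.
\item[(ii)] For any structure and any $H$ of the form \eqref{eq:structured} satisfying \eqref{eq:standing}, condition \eqref{eq:rankcondition} does not hold with $r<n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), the kernel $h(s)^T\alpha$ has infinite rank for every $s$, by Theorem~\ref{thm:sv}. Subtracting the constant $g(s)$ preserves this. So neither determinant in \eqref{eq:error} vanishes identically, and $\Hred_n\ne H$. If $s$ is a generic entry of $\mu_1$, the first row of $\Kred_n(s)$ samples the nonzero constant $g(s)$. Infinite rank allows us to choose $\mu_2,\dots,\mu_n$ so that the $n$ row functions are independent, and then to choose the $\sigma_j$ so that the determinant is nonzero. As a meromorphic function of the nodes, it is nonzero almost everywhere. The other nodes are treated in the same way.

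Statement (ii) follows from (i) unless the structure is polynomial. In that case Theorem~\ref{thm:poly} gives $r=n$ for $n\le\delta+1$. For $n>\delta+1$, one of the block matrices has rank greater than $\delta+1\ge\rank\Kred_n(s)$, since $\max\{a,b\}\ge2$.
\end{proof}

\subsection{Accuracy and Poles for Random Nodes}
By \eqref{eq:error}, the error can be small only if $E_n$ is close to singular. We now bound how close it can be. We use the following consequence of Cartan's minimum modulus theorem \cite[Lecture~11]{Lev96}. Let $X$ be a box, $U$ a fixed complex neighborhood of $X$, and $m\ge1$. If $F$ is holomorphic with $|F|\le\mathrm e^m$ on $U$ and $\max_X|F|\ge\mathrm e^{-m}$, then a uniform point $x\in X$ satisfies
\begin{equation}\label{eq:cartan}
\Pr\bigl(|F(x)|<\mathrm e^{-Cmt}\bigr)\le C\mathrm e^{-t},\qquad t\ge1.
\end{equation}
For a segment, this is Cartan's theorem applied along a finite chain of discs. For a box, apply it on the segments from a maximum point to the boundary and integrate in polar coordinates. The next proof bounds an inverse through distances to spans, as is customary for random matrices \cite{RudV08}.

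\begin{lemma}\label{lem:inverse}
Let $k$ be holomorphic and bounded near a box $X\times Y$, with $\varepsilon_n(k)\ge\exp(-Cn^{1/q})$. For independent uniform $\mu_i\in X$ and $\sigma_j\in Y$, the matrix $M=[k(\mu_i,\sigma_j)]_{i,j=1}^n$ satisfies
\[
\Pr\bigl(\|M^{-1}\|_2>\exp(Cn^{1/q}t^2)\bigr)\le Cn\,\mathrm e^{-t},\qquad t\ge1.
\]
\end{lemma}

\begin{proof}
Put $m=n^{1/q}$; fixed powers of $n$ are bounded by $\mathrm e^{Cm}$. Let $d_i$ be the uniform distance of $k(\mu_i,\cdot)$ from $W=\spann\{k(\mu_l,\cdot):l\ne i\}$, and condition on $W$. Some $k(\mu,\cdot)$ has distance at least $\varepsilon_n(k)$ from $W$. By the Hahn--Banach theorem, there is a functional $\lambda$ of norm one that annihilates $W$ and for which $F(\mu)=\lambda(k(\mu,\cdot))$ satisfies $\max_X|F|\ge\varepsilon_n(k)$. This function is holomorphic and bounded near $X$, and $d_i\ge|F(\mu_i)|$. By \eqref{eq:cartan},
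\[
\min_id_i\ge\mathrm e^{-Cmt}
\]
outside an event of probability at most $Cn\mathrm e^{-t}$.

Condition on left groups with this property and on all right groups except $\sigma_j$. Choose a unit vector $z$ such that $z^T$ annihilates the other $n-1$ columns of $M$, and put $G(\sigma)=\sum_iz_ik(\mu_i,\sigma)$. Then $|G|\le C\sqrt n$ near $Y$ and $\max_Y|G|\ge n^{-1/2}\min_id_i$. Applying \eqref{eq:cartan} with $Cmt$ in place of $m$ gives $|G(\sigma_j)|\ge\mathrm e^{-Cmt^2}$, except with probability $C\mathrm e^{-t}$. The number $|G(\sigma_j)|$ is a lower bound for the distance of column $j$ from the span of the others. That distance is the reciprocal of the norm of row $j$ of $M^{-1}$. A union bound over $j$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:random}
Let the structure be transcendental, let $q\ge2$, and let $(\mu_i,\sigma_i)$, $i\ge1$, be independent and uniform on an admissible box. Put $\Lambda_n=n^{1/q}\log^2n$.
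\begin{enumerate}
\item[(i)] For each $s$ that is not a zero or pole of $H$, there is a constant $C$ such that, almost surely, for all large $n$,
\[
|H(s)-\Hred_n(s)|\ge\exp(-C\Lambda_n).
\]
\item[(ii)] There are $C,\eta_0>0$ such that, almost surely, the following holds for all large $n$. For every closed set $J'\subset J$ and every $\eta\in[1/n,\eta_0]$,
\[
\#\{\text{poles of $\Hred_n$ within distance $\eta$ of }J'\}\ \ge\ \#\{\text{nodes in }J'\}-C\Lambda_n/\eta,
\]
where poles are counted with multiplicity.
\end{enumerate}
In particular, at least $(1-o(1))Kn$ poles lie within distance $n^{1/q-1}\log^3n$ of $J$, and $\Hred_n$ converges uniformly to $H$ on no complex neighborhood of any point of $J$.
\end{theorem}

\begin{proof}
Let $G\subset\CC$ be compact and free of zeros and poles of $H$. By Theorem~\ref{thm:sv}, Lemma~\ref{lem:inverse} applies to $h(s)^T\alpha$, uniformly for $s\in G$. It also applies to $h(s)^T\alpha-g(s)$, since subtracting a constant changes rank by at most one. So it bounds both $\Kred_n(s)^{-1}$ and $E_n(s)^{-1}$. By \eqref{eq:error},
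\[
|\rho_n|\le1+n|g|\,\|\Kred_n^{-1}\|_2,\qquad|\rho_n|^{-1}\le1+n|g|\,\|E_n^{-1}\|_2.
\]
Writing $L_n=\log|\rho_n|$, we obtain
\begin{equation}\label{eq:tail}
\Pr\bigl(|L_n(s)|>Cn^{1/q}t^2\bigr)\le Cn\,\mathrm e^{-t},\qquad s\in G,\quad t\ge1.
\end{equation}
Taking $t=8\log n$ and using the Borel--Cantelli lemma proves (i).

For (ii), let $G$ be the closed $\eta_0$-neighborhood of $J$, with $\eta_0$ small. Integrating \eqref{eq:tail} over $t\ge8\log n$ gives $\mathbb E\,(|L_n(s)|-C\Lambda_n)_+=O(n^{-5})$. By Fubini's theorem, Markov's inequality, and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:excess}
\int_G(|L_n|-C\Lambda_n)_+\,\mathrm dA\le n^{-2}\qquad\text{for all large }n.
\end{equation}
Choose a smooth function $0\le\chi\le1$ that equals one on $J'$, is supported within distance $\eta$ of $J'$, and has Laplacian $|\nabla^2\chi|\le C\eta^{-2}$. Its support has area at most $C\eta$. Green's formula and \eqref{eq:excess} give
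\[
\sum_{\rho_n(z)=0}\chi(z)-\sum_{\rho_n(z)=\infty}\chi(z)=\frac1{2\pi}\int L_n\,\nabla^2\chi\,\mathrm dA\le\frac{C\Lambda_n}\eta+\frac C{n^2\eta^2}\le\frac{C\Lambda_n}\eta.
\]
The nodes are almost surely distinct, and they are zeros of $\rho_n$ by Corollary~\ref{cor:never}. In $G$, the poles of $\rho_n$ are those of $\Hred_n$. This proves (ii). The final assertions follow by taking $J'=J$, and by taking for $J'$ a short subsegment, which contains a positive proportion of the nodes.
\end{proof}

\subsection{Coalescing Nodes}
Theorem~\ref{thm:random} requires $K\ge4$. Our last result covers every structure with $K\ge3$, in the regime where $n$ is fixed and the frequency range shrinks. The zeros of $\det\Kred_n$ are the \emph{characteristic roots} of the realization. They govern its internal dynamics, whether or not they cancel in $\Hred_n$.

We use Forney's minimal bases \cite{For75}. Every subspace of $\CC(z)^M$ has a polynomial basis $u_i$ that is linearly independent at every $z\in\CC$ and whose leading coefficient vectors are linearly independent. For any basis with these two properties, a polynomial vector in the subspace has polynomial coordinates $c_i$, and its degree is $\max_i(\deg c_i+\deg u_i)$.

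\begin{theorem}\label{thm:narrow}
Suppose that $s_0$ is not a zero or pole of $H$ and that the Wronskian of $h$ is nonzero at $s_0$. Suppose also that $\det\Kred_n(s)$ is not identically zero as a function of $s$ and the nodes. Then for every $\xi\in\CC^{Kn}$ outside a proper algebraic subset, the realization with nodes $s_0+\epsilon\xi$ has at least
\[
(K-2)(n-1)
\]
characteristic roots, counted with multiplicity, at distance $O(|\epsilon|)$ from $s_0$ as $\epsilon\to0$. For each $K\ge3$ and $n\ge2$, the bound is attained for some structure and some $H$.
\end{theorem}

\begin{proof}
The determinant is holomorphic near the point where $s$ and all nodes equal $s_0$. Let $D(z;\xi)$ be its lowest nonzero homogeneous Taylor term, of degree $v$. For nodes $s_0+\epsilon\xi$, we have $\epsilon^{-v}\det\Kred_n(s_0+\epsilon z)\to D(z;\xi)$ locally uniformly in $z$. By Hurwitz's theorem, it suffices to show $\deg_zD\ge(K-2)(n-1)$.

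The polynomial $D$ inherits three properties from the determinant. It is symmetric within each group. It changes sign when two left groups or two right groups are exchanged. Finally, when one entry of a group equals $z$, it does not depend on the other entries of that group, because the corresponding row or column of $\Kred_n(s)$ is constant.

Let $\cF_a$ be the $\CC(z)$-space of symmetric polynomials $u(z;\xi_1,\dots,\xi_a)$, of degree at most $v$ in the $\xi_l$, for which $G(z):=u(z;z,\xi_2,\dots,\xi_a)$ is independent of $\xi$. Define $\cF_b$ likewise. The first and third properties say that
\[
D\in\cF_a^{\otimes n}\otimes\cF_b^{\otimes n}.
\]
Suppose that $u\in\cF_a$ is polynomial in $z$, of degree at most $a-2$. By symmetry it agrees with $G$ at $z=\xi_1,\dots,\xi_a$. So the divided difference $G[\xi_1,\dots,\xi_a]$ vanishes identically. Hence $\deg G\le a-2$, and $u=G$ is independent of $\xi$. It follows that all but at most one of the vectors in a minimal basis of $\cF_a$ have degree at least $a-1$. The same holds for $b$.

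Tensor products of minimal bases again have the two defining properties. Expand $D$ in the product basis. By antisymmetry, each nonzero term involves $n$ distinct basis vectors of $\cF_a$ and $n$ distinct basis vectors of $\cF_b$. Therefore
\[
\deg_zD\ge(n-1)(a-1)+(n-1)(b-1)=(K-2)(n-1).
\]

For sharpness, take $h_k=s^{k-1}$ and $H=1/Q$ with $\deg Q=n+K-2$. Then $\delta=n-1$, and $\Hred_n=H$ by Theorem~\ref{thm:poly}. So $Q$ divides $\det\Kred_n$, which has degree at most $(K-1)n$. At most $(K-2)(n-1)$ other roots remain.
\end{proof}

Compared with a standard Loewner model of order $n$, the construction gains $(K-2)n$ interpolation conditions. In this regime, all but $K-2$ of them are accompanied by a characteristic root that has no counterpart among the poles of $H$.

\section{Examples}\label{sec:examples}

\begin{example}[Example~\ref{ex:intro} continued]
The numerator of $H$ is $2((s+2)^2+\mathrm e^{-s})$. Neither it nor the two denominators vanish for $\operatorname{Re}s\ge0$. As a polynomial in $s$ and $\mathrm e^{-s}$, the numerator does not divide the product of the denominators, so \eqref{eq:standing} holds. Up to sign, $\Delta(x)/\prod_{i<j}(x_j-x_i)$ is the third divided difference of $\mathrm e^{-s}$. By the Hermite--Genocchi formula it is nonzero on $(\imath[1,2])^4$, since the values of $\mathrm e^{-s}$ on this segment lie in an open half plane through the origin. The claims of Example~\ref{ex:intro} now follow from Corollary~\ref{cor:never} and Theorem~\ref{thm:random}.

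The numerical rank has order $\log^2(1/\epsilon)$. Regrouping the same samples with $(a,b)=(1,3)$ lowers it to order $\log(1/\epsilon)$.
\end{example}

\begin{example}
The acoustic duct in \cite{SUBG} has $H=(z-z^3)/(1+z^4)$ with $z=\mathrm e^{-s/2}$, and the structure $\{1,z,z^3\}$. These three functions satisfy no homogeneous quadratic relation, so the structure is not polynomial. Although $H$ has a structured realization, generic nodes never recover it. The singular values in Theorem~\ref{thm:sv} lie between two geometric sequences.

In contrast, a second-order system with $N\ge2$ degrees of freedom and McMillan degree $2N$ has $\delta=2N-2$. It is recovered at order $2N-1$. For larger $n$, condition \eqref{eq:rankcondition} fails, but one may simply keep $2N-1$ left and right groups.
\end{example}

\begin{example}
Transcendence cannot be dropped from the sharp part of Theorem~\ref{thm:sv}. For the structure $\{1,s,\dots,s^{K-2},s^K\}$ we have $\Delta=(x_1+\dots+x_K)\prod_{i<j}(x_j-x_i)$. If $H$ is rational, each $\alpha_k$ is a kernel of finite rank divided by $x_1+\dots+x_K$. This denominator depends on the left group through one variable only. On an admissible box over the positive imaginary axis, polynomial approximation in that variable gives $\varsigma_j\le C\mathrm e^{-cj}$ for every partition $(a,b)$.
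\end{example}

\begin{example}
For $n=2$, the roots in Theorem~\ref{thm:narrow} can be located. Write $h(s)^T\alpha=g(s)-\omega_\mu(s)\omega_\sigma(s)M(s;\mu,\sigma)$. If the Wronskian of $(h,g)$ is also nonzero at $s_0$, then $M$ is nonzero at the confluent point. Expanding the determinant shows that $D$ is a nonzero multiple of
\[
(\omega_{\mu_1}-\omega_{\mu_2})(z)\,(\omega_{\sigma_1}-\omega_{\sigma_2})(z)
\]
in the scaled variables. Take $K=3$, two distinct left nodes, and the right groups $s_0+\imath\epsilon(1,3)$ and $s_0+\imath\epsilon(2,4)$. Then there is a characteristic root at $s_0+\frac52\imath\epsilon+O(\epsilon^2)$. To leading order, its position depends on neither the system nor the structure.
\end{example}

\section{Conclusion}
For $K\ge3$, the SISO realization with additional interpolation points does not reveal the order of the sampled system in the way the Loewner pencil does. Apart from systems of order one, exact recovery from generic nodes occurs only for polynomial structures. For transcendental structures, the complex zeros of the Haar determinant force a numerical rank of order $\log^q(1/\epsilon)$ on every admissible box. This favors the most unbalanced partition of the data. For $q\ge2$ and independent uniform nodes, they also rule out geometric convergence and produce asymptotically at least one spurious pole per sample.

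Our results do not cover other choices of the free matrices in \cite{SUBG} or its Hermite variant. The statements for generic and random nodes do not cover nodes constrained to be closed under conjugation. We have not proved an upper bound on the error in Theorem~\ref{thm:random}, and for $q\ge2$ we have not determined the exponent for general structures that are neither polynomial nor transcendental.

\end{document}
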